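\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Geometry of Separation and the Jeffreys Prior\\ in Log-Concave Categorical Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent polyhedral categorical response model, finitely many structure vectors decide whether the maximum likelihood estimate (MLE) exists. We ask whether these vectors depend on the latent construction or belong to every categorical model with a concave log-likelihood. We show that every such model has them. If $m$ positive log-concave functions sum to one, then $m-1$ vectors per category describe all admissible directions of recession, and separation is decided by a linear program. The latent polyhedra themselves need not exist. Full-dimensional recession cones come from a log-concave model exactly when they tile space with positive weights, and from a latent polyhedral model exactly when each belongs to an unweighted tiling. We also show that the Jeffreys prior yields finite estimates throughout the class. Its mass is at most $(16m)^{6p}$ for any identifiable model with $m$ categories and $p$ parameters whose likelihoods have no spurious critical points. Under log-concavity it has exponential tails, so the posterior mean is finite for all data. This covers multinomial probit, cumulative-link, ranking, and multivariate ordinal models with arbitrary positive log-concave error densities.
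\end{abstract}

\section{Introduction}

Two questions precede any use of a fitted categorical regression. Is the log-likelihood concave, so that the optimizer can be trusted? Are the data free of separation, so that there is a maximum to find? The first is usually settled by a property of the link. The second is settled by a linear program, whose constraints are read off from the way the model was built. This paper shows that a positive answer to the first question, for all data, guarantees that such a linear program exists.

The overlap criterion goes back to \citet{silvapulle} and \citet{albert}. \citet{kaufmann} derived conditions for quantal and ordinal models from the directions of recession of a general convex function, and \citet{geyer} and \citet{kosmidis} developed linear-programming diagnostics for exponential families and generalized linear models. \citet{shr} unified many of the known criteria. In their \emph{latent polyhedral} models, each outcome is a polyhedral event with thresholds linear in the parameter. The coefficient vectors of these thresholds, called \emph{structure vectors}, govern existence, while log-concavity is used only for uniqueness. Outside that family the overlap criterion can fail, as it does for certain reference-ratio models with nonconcave log-likelihoods \citep{shr2}.

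This leaves a converse question, which seems not to have been asked. Does every categorical model with a concave log-likelihood have structure vectors, and must it have latent polyhedra? Concavity alone gives no reason to expect either. Any closed convex cone $K$, however round, is the recession cone of the log-concave function $\exp\{-\operatorname{dist}(\beta,K)\}$. Category probabilities, however, are finite in number and sum to one. All our results come from combining this constraint with concavity.

Our first result answers the question. Every category of a log-concave model with $m$ categories has a system of $m-1$ structure vectors, and this number cannot be reduced. No latent variable, linear predictor, or smoothness is assumed. Latent polyhedra, on the other hand, need not exist. We classify the full-dimensional recession cones of both families and find a five-category log-concave model whose cones occur in no latent polyhedral model.

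Our second result concerns inference when overlap fails. In every identifiable log-concave categorical model the Jeffreys prior is proper, has exponential tails, and has mass bounded in terms of the numbers of categories and parameters alone. Propriety and moments of this prior were studied for scalar-response generalized linear models by \citet{ibrahim} and for binomial regression by \citet{chen}. \citet{dowty} gave a design-free bound on its mass for logistic regression. The theorem of \citet{burgisser} on random fewnomials amounts to such a bound for log-linear models. These two bounds are sharper than ours in their special cases. The earlier arguments use either a scalar predictor for each observation or the exponential form of the probabilities. Neither is available for choice or ranking models with a general log-concave error law. Our mass bound instead uses the fact that every root of the likelihood equations is a global maximizer.

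Section~\ref{sec:models} defines the class and establishes its regularity. Section~\ref{sec:structure} constructs the structure vectors, and Section~\ref{sec:tilings} compares the class with the latent polyhedral family. Section~\ref{sec:jeffreys} treats the Jeffreys prior. Each proof follows its statement.

\section{Log-Concave Models and Separation}
\label{sec:models}

\subsection{Likelihood and Log-Concavity}

Let $[m]=\{1,\ldots,m\}$ with $m\geq2$, and let $\Theta\subseteq\R^p$ be nonempty, open, and convex. A prime denotes transposition and $|\cdot|$ the Euclidean norm.

\begin{definition}[Log-concave categorical model]
A \emph{categorical model} on $\Theta$ is a vector $\pi=(\pi_1,\ldots,\pi_m)$ of positive functions on $\Theta$ with sum one. It is \emph{identifiable} if $\pi$ is injective, and \emph{log-concave} if every $f_j=\log\pi_j$ is concave.
\end{definition}

In a regression, observation $i\in[n]$ has its own model $(\pi_{i1},\ldots,\pi_{im})$ on the common set $\Theta$. The observations are independent multinomial vectors $(y_{i1},\ldots,y_{im})$ with totals $n_i\geq1$, so that
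\[
L(\beta)=\prod_{i,j}\pi_{ij}(\beta)^{y_{ij}},\qquad \ell(\beta)=\log L(\beta).
\]
The function $\ell$ is concave for all arrays of counts if and only if all $n$ models are log-concave. We drop the index $i$ when only one model is involved.

Following \citet{shr}, a model is \emph{latent polyhedral} if
\begin{equation}
\label{eq:latent}
\pi_j(\beta)=\P(H_jU\leq B_j'\beta),\qquad j\in[m],
\end{equation}
where the matrices $H_j,B_j$ and the law of $U$ are fixed and, for each $\beta$, almost surely exactly one of the $m$ events occurs. Marginals of log-concave functions are log-concave \citep{prekopa}, so such a model is log-concave whenever $U$ has a log-concave density. For cumulative-link and multivariate ordinal models, $\Theta$ is the region where the cutpoints are ordered. A finite set $\mathcal S\subset\R^p$ has \emph{overlap} if for every nonzero $d\in\operatorname{span}(\mathcal S)$ there is an $s\in\mathcal S$ with $s'd<0$.

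\subsection{Smoothness and the Estimable Span}

For a differentiable model write
\[
\sigma_j=\nabla f_j,\qquad g_j=\nabla\pi_j=\pi_j\sigma_j,\qquad
\I=\sum_{j=1}^m\pi_j\sigma_j\sigma_j'.
\]
Thus $\I$ is the Fisher information, and $\sum_jg_j=0$. These objects exist for every log-concave model. For distribution functions on the line, which correspond to $m=2$, the smoothness statement below is due to \citet{duembgen}.

\begin{prop}
\label{prop:smooth}
In a log-concave model, each $\pi_j$ has a locally Lipschitz gradient. The range $V_\pi$ of $\I(\beta)$ does not depend on $\beta$ and has dimension at most $m-1$. Moreover, $\pi(\beta)=\pi(\tilde\beta)$ if and only if $\beta-\tilde\beta\in V_\pi^\perp$.
\end{prop}

\begin{proof}
Let $\sigma_j(\beta)$ first denote any supergradient of $f_j$, and put $g_j=\pi_j\sigma_j$. Supergradients are locally bounded. Hence, locally uniformly in $\beta$ and for small $h$,
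\[
\pi_j(\beta+h)\leq\pi_j(\beta)e^{\sigma_j(\beta)'h}\leq\pi_j(\beta)+g_j(\beta)'h+C|h|^2 .
\]
Summing over all categories gives $\sum_jg_j=0$. Summing over the categories other than $j$ then gives a matching lower bound, so
\[
|\pi_j(\beta+h)-\pi_j(\beta)-g_j(\beta)'h|\leq mC|h|^2 .
\]
Thus $g_j=\nabla\pi_j$. Applying this estimate to the pairs $(\beta,h)$, $(\beta+h,v)$, and $(\beta,h+v)$ with $|v|=|h|$ yields $|g_j(\beta+h)-g_j(\beta)|\leq6mC|h|$.

Almost everywhere, $\nabla^2\pi_j=\pi_j\sigma_j\sigma_j'+\pi_j\nabla^2f_j\preceq\pi_j\sigma_j\sigma_j'$ and $\sum_j\nabla^2\pi_j=0$. Therefore $-\I\preceq\nabla^2\pi_j\preceq\I$, and polarization gives
\[
|h'\nabla^2\pi_j\,v|\leq(h'\I h)^{1/2}(v'\I v)^{1/2}.
\]
Fix $v$ and let $q=\sum_j(g_j'v)^2$. The last inequality shows that locally $|\nabla q|\leq C_1q$ almost everywhere. So $\log(q+\varepsilon)$ is locally Lipschitz with a constant independent of $\varepsilon>0$, and the zero set of $q$ is open. It is also closed in $\Theta$. Hence $\ker\I(\beta)=\{v:g_j(\beta)'v=0\text{ for all }j\}$ does not depend on $\beta$. Its codimension is at most $m-1$ because $\sum_jg_j=0$.

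If $\beta-\tilde\beta$ lies in this kernel, then $\pi$ is constant on the segment between the two points. Conversely, if $\pi(\beta)=\pi(\tilde\beta)$, concavity gives $g_j(\beta)'(\tilde\beta-\beta)\geq0$ for all $j$. These numbers sum to zero and therefore all vanish.
\end{proof}

A log-concave model is thus a function of at most $m-1$ linear predictors. It is identifiable as soon as its information is nonsingular at one point.

\subsection{Recession Cones and Limiting Models}

Let $R=\{d:\Theta+td\subseteq\Theta\text{ for all }t\geq0\}$. The \emph{recession cone} of category $j$ is
\[
R_j=\{d\in R:\ t\mapsto\pi_j(\beta+td)\text{ is nondecreasing on }[0,\infty)\text{ for every }\beta\in\Theta\}.
\]
In a log-concave model these are closed convex cones, and for $d\in R\setminus R_j$ we have $\pi_j(\beta+td)\to0$ for every $\beta$ \citep[Theorem~8.6]{rockafellar}. For $d\in R$ put
\[
J(d)=\{j:d\in R_j\},\qquad \pi_j^d(\beta)=\lim_{t\to\infty}\pi_j(\beta+td).
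\]
The limit is positive and log-concave for $j\in J(d)$ and zero otherwise. Since there are finitely many categories,
\begin{equation}
\label{eq:limit}
\sum_{j\in J(d)}\pi_j^d(\beta)=1.
\end{equation}
For exponential families these are the limiting conditional models used by \citet{geyer}.

\begin{lemma}
\label{lem:sup}
Let $W$ be a subspace and let $d$ lie in the interior, relative to $W$, of $R_k\cap W$. Then
\[
\pi_k^d(\beta)=\sup\{\pi_k(\beta+v):v\in W,\ \beta+v\in\Theta\}.
\]
In particular, $\pi_k^d$ is the same for all such $d$ and is constant along $W$.
\end{lemma}

\begin{proof}
The limit is at most the supremum because $td\in W$. For $v\in W$ and large $t$ we have $td-v\in R_k$, whence $\pi_k(\beta+td)\geq\pi_k(\beta+v)$.
\end{proof}

\section{Existence of Structure Vectors}
\label{sec:structure}

\subsection{Geometry of Weighted Tilings}

The cells of a finite convex partition of $\R^p$ are polyhedra, because any two are separated by a hyperplane \citep[see][]{leon}. Recession cones may overlap, so we need a weighted version of this fact.

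\begin{lemma}
\label{lem:tiling}
Let $\Omega$ be a nonempty open convex subset of a Euclidean space. Let $K_1,\ldots,K_r\subseteq\cl\Omega$ be closed convex sets with nonempty interior. Suppose that $\sum_kc_k1_{K_k}=1$ on $\Omega$ outside a nowhere dense set, where all $c_k>0$. Fix $j$ and let $N_j=\{k:\inte K_k\cap\inte K_j=\varnothing\}$. For $k\in N_j$, let $Q_k\supseteq K_j$ be a closed half-space whose boundary separates $K_j$ from $K_k$. Then
\[
K_j=\cl\Omega\cap\bigcap_{k\in N_j}Q_k .
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\Omega\cap\partial K_j$. Each set $\Gamma\cap\partial K_k$ is closed in $\Gamma$, so its boundary relative to $\Gamma$ is nowhere dense in $\Gamma$. Take $z\in\Gamma$ outside these finitely many relative boundaries. There is an open ball $O\subseteq\Omega$ around $z$ such that every $k$ satisfies either
\[
\text{(i)}\ \ O\cap\partial K_k=\varnothing\qquad\text{or}\qquad\text{(ii)}\ \ O\cap\partial K_j\subseteq\partial K_k .
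\]
In case (i), $1_{K_k}$ is constant on $O$. In case (ii), the convex set $O\cap\inte K_k$ misses $\partial K_j$, so it lies either inside or outside $K_j$.

Suppose that it lies inside for every $k$ of type (ii). Since $j$ is of that type, the values of $\sum_kc_k1_{K_k}$ on $O\cap\inte K_j$ then exceed its value on $O\setminus K_j$ by at least $c_j$. Both sets are open and nonempty, which contradicts the hypothesis.

Hence some $k$ has $z\in K_k$ and $O\cap\inte K_k\cap K_j=\varnothing$. This $k$ belongs to $N_j$, for otherwise the segment from $z$ to a common interior point would contain common interior points in $O$. As $z\in K_j\cap K_k$, we get $z\in\partial Q_k$. The points $z$ considered are dense in $\Gamma$, so $\Gamma\subseteq\bigcup_{k\in N_j}\partial Q_k$.

The open convex set $\Omega\cap\bigcap_{k\in N_j}\inte Q_k$ therefore contains $\inte K_j$ and misses $\partial K_j$. It must equal $\inte K_j$. Taking closures proves the claim.
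\end{proof}

\subsection{Structure Vectors and Linear Thresholds}

\begin{theorem}
\label{thm:structure}
For every log-concave categorical model and every $j\in[m]$ there are $m-1$ vectors $b_{jk}\in\R^p$, $k\neq j$, some possibly zero, such that
\[
R_j=\{d\in R:\ b_{jk}'d\geq0\text{ for all }k\neq j\}.
\]
\end{theorem}

\begin{proof}
Fix $\beta_0\in\Theta$. Put $W=\operatorname{span}(R_j)$ and $K_k=R_k\cap W$. Interiors and boundaries are taken in $W$.

We first describe $R_j$ inside $W$. Let $\Omega=\inte(R\cap W)$, which is nonempty and has closure $R\cap W$. The set $X=\bigcup_k\partial K_k$ is nowhere dense. If $d\in\Omega\setminus X$ and $k\in J(d)$, then $d\in\inte K_k$. By Lemma~\ref{lem:sup}, $c_k=\pi_k^d(\beta_0)>0$ does not depend on this $d$. Equation~\ref{eq:limit} now says that the cones $K_k$ with nonempty interior satisfy the hypothesis of Lemma~\ref{lem:tiling}. All separating hyperplanes contain the origin, so there are vectors $b_{jk}$, $k\in N_j$, with
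\begin{equation}
\label{eq:inside}
R_j=\{e\in R\cap W:\ b_{jk}'e\geq0\text{ for all }k\in N_j\}.
\end{equation}

It remains to enforce $e\in W$ using categories outside $N_j$. Fix $d\in(\inte R_j)\setminus X$. Then $J(d)\cap N_j=\varnothing$. For $k\in J(d)\setminus\{j\}$, let $-b_{jk}$ be a supergradient of $\log\pi_k^d$ at $\beta_0$. It is orthogonal to $W$ by Lemma~\ref{lem:sup}. Set the remaining vectors equal to zero. All $m-1$ inequalities then hold on $R_j$.

Conversely, let $e\in R$ satisfy all of them. For $k\in J(d)\setminus\{j\}$ and $t,\varepsilon>0$,
\[
\pi_k(\beta_0+t\varepsilon e+td)\leq\pi_k^d(\beta_0+t\varepsilon e)\leq\pi_k^d(\beta_0)\exp(-t\varepsilon\,b_{jk}'e)\leq c_k .
\]
The cones are closed, so $J(d+\varepsilon e)\subseteq J(d)$ for small $\varepsilon>0$. If $j\notin J(d+\varepsilon e)$, Equation~\ref{eq:limit} gives
\[
1=\sum_{k\in J(d+\varepsilon e)}\pi_k^{d+\varepsilon e}(\beta_0)\leq\sum_{k\in J(d)\setminus\{j\}}c_k=1-c_j,
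\]
which is impossible. Hence $d+\varepsilon e\in R_j\subseteq W$. Thus $e\in W$, and Equation~\ref{eq:inside} gives $e\in R_j$.
\end{proof}

We call the $b_{jk}$ \emph{structure vectors} of category $j$. Their number is optimal, since each cone of the saturated multinomial logit model has $m-1$ facets. For a latent polyhedral model on $\R^p$, Equation~\ref{eq:latent} gives $R_j=\{d:B_j'd\geq0\}$. When such a model is log-concave, the $b_{jk}$ therefore generate the same cone as the structure vectors of \citet{shr}, however many latent inequalities were used.

A polyhedral recession cone does not by itself control a function along curved paths. The level sets could, for example, be bounded by parabolas. The next result rules this out and shows that the forms $b_{jk}'\beta$ behave as thresholds.

\begin{theorem}
\label{thm:threshold}
Let $\pi$ be a log-concave model on $\R^p$, and let $B_j$ be the matrix with columns $b_{jk}$, $k\neq j$. For every sequence $(\beta_\nu)$,
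\[
\pi_j(\beta_\nu)\to0\quad\Longleftrightarrow\quad\min_{k\neq j}b_{jk}'\beta_\nu\to-\infty .
\]
Moreover, $\pi_j(\beta)=G_j(B_j'\beta)$ for a log-concave, coordinatewise nondecreasing function $G_j:\R^{m-1}\to[0,1]$ with $G_j(x)\to0$ as $\min_kx_k\to-\infty$.
\end{theorem}

\begin{proof}
Prescribing a weak sign for each form $b_{jk}'\beta$, over all $j$ and $k$, covers $\R^p$ by finitely many finitely generated cones. Any sequence has a subsequence in one of them of the form $\beta_\nu=\sum_lt_{\nu l}d_l$, where the $d_l$ are the generators and each $t_{\nu l}\geq0$ either converges or tends to infinity. Let $d$ be the sum of the generators with divergent coefficients, with $d=0$ if there are none. Let $\gamma_\nu\to\gamma$ be the sum of the convergent terms.

Let $j\in J(d)$. Since each form has a constant weak sign on the cone, every generator with a divergent coefficient lies in $R_j$. So $B_j'\beta_\nu\geq B_j'\gamma_\nu$ is bounded below. Also $\pi_j(\beta_\nu)\geq\pi_j(\gamma_\nu+td)$ for fixed $t$ and large $\nu$, whence
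\[
\liminf_\nu\pi_j(\beta_\nu)\geq\pi_j^d(\gamma)>0 .
\]
These lower bounds sum to one over $J(d)$. Hence $\pi_j(\beta_\nu)\to0$ for $j\notin J(d)$. For such $j$, some $b_{jk}'d$ is negative. That form is nonpositive on all generators and negative on one with a divergent coefficient, so $b_{jk}'\beta_\nu\to-\infty$.

Thus every subsequence has a further subsequence along which either both limits in the statement hold, or the probability is bounded away from zero and the minimum is bounded below. This proves the equivalence.

Finally, define $G_j(x)=\sup\{\pi_j(\beta):B_j'\beta\leq x\}$, with $\sup\varnothing=0$. This function is nondecreasing. It is log-concave because partial maximization preserves concavity, and it has the stated limit by the equivalence. If $B_j'\tilde\beta\leq B_j'\beta$, then $\beta-\tilde\beta\in R_j$ and $\pi_j(\tilde\beta)\leq\pi_j(\beta)$. Hence $G_j(B_j'\beta)=\pi_j(\beta)$.
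\end{proof}

This recovers the linear-threshold form from which \citet{shr} start, except that $G_j$ need not be a distribution function.

\subsection{Existence of the MLE under Overlap}

Consider a regression whose parameter set $\Theta$ is the interior of a polyhedron $P=\{\beta:v_l'\beta\geq\alpha_l\text{ for all }l\}$, possibly with no constraints. The upper semicontinuous extension of a log-concave $\pi_{ij}$ to $P$ is given by limits along segments from an interior point \citep[Theorem~7.5]{rockafellar}. The extensions still sum to one, so each is continuous on $P$. Put
\[
\mathcal S=\{b_{ijk}:y_{ij}>0,\ k\neq j\}\cup\{v_l\}_l,\qquad V=\operatorname{span}(\mathcal S).
\]

\begin{corollary}
\label{cor:mle}
Let all $n$ models be log-concave. The set of maximizers of $L$ on $P$ is nonempty and has bounded projection on $V$ if and only if $\mathcal S$ has overlap. If $\Theta=\R^p$ and the probabilities are real analytic, then a finite MLE exists if and only if $\mathcal S$ has overlap, and it is then unique on $V$.
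\end{corollary}

\begin{proof}
All factors of $L$ are at most one. So $L$ is nondecreasing along a direction $d\in R$ that lies in every observed cone $R_{ij}$, and tends to zero along any other $d\in R$. By Theorem~\ref{thm:structure}, the recession cone of the closed convex function $-\ell$, set to $+\infty$ outside $P$, is $\{d:s'd\geq0\text{ for all }s\in\mathcal S\}$. In particular, this function is constant along $V^\perp$. Its restriction to $V$ has a nonempty bounded set of minimizers exactly when it has no nonzero direction of recession \citep[Theorem~27.1]{rockafellar}. That condition is overlap.

In the analytic case, let $d\in V\setminus\{0\}$ be a direction of recession. Then $-d$ is not one, so $t\mapsto\ell(\beta+td)$ is nondecreasing and nonconstant for every $\beta$. By analyticity it is strictly increasing, and no maximizer exists. Under overlap, two maximizers in $V$ would make $\ell$ constant on a segment, hence on a line, contrary to boundedness.
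\end{proof}

The linear program of \citet[Section~4]{shr}, which looks for coefficients $\lambda_s\geq1$ with $\sum_{s\in\mathcal S}\lambda_ss=0$, therefore applies to the whole class. If $\pi_{ij}(\beta)=h_j(Z_i'\beta)$ for one log-concave link $h$ with structure vectors $b_{jk}$, we may take $b_{ijk}=Z_ib_{jk}$. The vectors then need to be found only once for each link.

\section{Separation without Latent Polyhedra}
\label{sec:tilings}

Let $R_1,\ldots,R_m\subseteq\R^p$ be closed convex cones with nonempty interior. They form a \emph{weighted tiling} if there are $c_j>0$ with $\sum_jc_j1_{R_j}=1$ outside the boundaries of the cones. A set $T\subseteq[m]$ is an \emph{exact tiling} if $\sum_{j\in T}1_{R_j}=1$ outside these boundaries.

\begin{theorem}
\label{thm:classification}
Let $R_1,\ldots,R_m\subseteq\R^p$ be closed convex cones with nonempty interior.
\begin{enumerate}
\item[(a)] They are the recession cones of a log-concave model on $\R^p$ if and only if they form a weighted tiling.
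\item[(b)] They are the recession cones of a latent polyhedral model on $\R^p$, with an arbitrary latent law, if and only if every $j\in[m]$ belongs to an exact tiling.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (a) follows from Equation~\ref{eq:limit} and Lemma~\ref{lem:sup} with $W=\R^p$. For sufficiency, let $\xi$ be standard Gaussian in $\R^p$ and put
\begin{equation}
\label{eq:gauss}
\pi_j(\beta)=c_j\,\P(\beta+\xi\in R_j).
\end{equation}
These functions are positive, sum to one, and are log-concave by Pr\'ekopa's theorem. The $j$th is nondecreasing along $d\in R_j$ and tends to zero along any other direction.

For necessity in (b), take a model as in Equation~\ref{eq:latent}, so that $R_j=\{d:B_j'd\geq0\}$. Let $\mathcal E_j$ be the event that $U$ satisfies those inequalities of category $j$ whose column of $B_j$ is zero. Then $\P(\mathcal E_j)\geq\pi_j(0)>0$. Let $d$ avoid the boundaries of all the cones. If $d\in R_j$, then $b'd>0$ for each nonzero column $b$ of $B_j$. Otherwise $b'd<0$ for some column. As $t\to\infty$ through the integers, the indicator of $\{H_jU\leq tB_j'd\}$ therefore converges to $1_{\mathcal E_j}1_{R_j}(d)$. Hence
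\[
\sum_j1_{\mathcal E_j}1_{R_j}(d)=1\quad\text{almost surely}.
\]
Only finitely many distinct equations arise as $d$ varies. So the random set $\{j:\mathcal E_j\text{ occurs}\}$ is almost surely an exact tiling, and it contains each $j$ with positive probability.

Conversely, suppose that every $j$ belongs to an exact tiling. Draw $T$ uniformly from the exact tilings, independently of $\xi$. The weights $c_j=\P(j\in T)$ give a weighted tiling. By (a) and Theorem~\ref{thm:structure}, $R_j=\{d:B_j'd\geq0\}$ for some matrices $B_j$. Put $\zeta_j=-1$ if $j\in T$ and $\zeta_j=1$ otherwise. The events $\{\zeta_j\leq0,\ -B_j'\xi\leq B_j'\beta\}$ are a latent polyhedral representation of Equation~\ref{eq:gauss}.
\end{proof}

\noindent\textbf{A five-category example.}
In the plane, let $R_j$ be the sector of polar angles from $72j$ to $72j+144$ degrees, for $j\in[5]$. Almost every direction lies in exactly two sectors. Equation~\ref{eq:gauss} with $c_j=1/2$ thus defines a real analytic log-concave model, for which overlap is equivalent to existence of the MLE under every design. There is no exact tiling, because $360$ is not a multiple of $144$. No latent polyhedral model, in any latent dimension, has these five cones. The obstruction is the odd cycle familiar from fractional matchings.

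\section{Uniqueness and the Jeffreys Prior}
\label{sec:jeffreys}

Under separation the likelihood does not decay along some ray, so a flat prior gives an improper posterior. The Jeffreys prior, with density proportional to $(\det\I)^{1/2}$, is the usual invariant alternative. We bound its mass under a condition weaker than log-concavity.

\begin{definition}
\label{def:spurious}
An identifiable categorical model with locally Lipschitz gradient has \emph{no spurious critical points} if, for every $w\in[0,\infty)^m$, every critical point of $\ell_w=\sum_jw_jf_j$ is a global maximizer of $\ell_w$.
\end{definition}

By Proposition~\ref{prop:smooth}, every identifiable log-concave model qualifies. In the language of \citet{alexandr}, the condition says that each logarithmic Voronoi cell is the full log-normal polytope. Convexity of $\Theta$ is not needed until Theorem~\ref{thm:tails}.

The idea is to attach to each $\beta$ the weight vectors $w$ for which $\beta$ is critical. These sets fit together disjointly, so their total size is bounded. We show that they are large wherever the Jeffreys density is large. The difficulty is to do this uniformly when the probabilities have very different orders of magnitude. Throughout, put
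\[
u_j=\sqrt{\pi_j},\qquad a_j=g_j/u_j,\qquad\text{so that}\qquad \I=\sum_ja_ja_j'.
\]
For a set $D$ of $p$ categories, $g_D$ and $a_D$ denote the square matrices with the corresponding columns.

\subsection{A Change of Variables for the Likelihood Equations}

Fix $D\subseteq A\subseteq[m]$ with $|D|=p$, and let $E=A\setminus D$. If $\det g_D(\beta)\neq0$, each $t_E\in(0,\infty)^E$ determines $t_D\in\R^D$ through
\begin{equation}
\label{eq:score}
\sum_{j\in A}t_jg_j(\beta)=0 .
\end{equation}
Where all coordinates of $t_D$ are positive, define $z\in\R^A$ and $\Delta$ by
\begin{equation}
\label{eq:zdelta}
z_j=\log(t_j\pi_j^2),\qquad
\Delta=\frac{\det\bigl(\sum_{j\in A}t_ja_ja_j'\bigr)}{|\det g_D|\prod_{j\in D}t_j}.
\end{equation}
For a probability density $\rho$ on $\R^A$, put
\[
\Phi_{A,D}(\beta)=\int_{\{t_E>0:\ t_D>0\}}\rho(z)\,\Delta\prod_{j\in E}\frac{\mathrm dt_j}{t_j},
\]
with $\Phi_{A,D}(\beta)=0$ if $\det g_D(\beta)=0$. The injectivity argument below is a logarithmic version of the parametrization of monotone sets by \citet{minty}.

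\begin{lemma}
\label{lem:area}
If the model has no spurious critical points, then $\int_\Theta\Phi_{A,D}(\beta)\,\mathrm d\beta\leq1$.
\end{lemma}

\begin{proof}
Consider the locally Lipschitz map $(\beta,\log t_E)\mapsto z$ on the open subset of $\R^{|A|}$ where $\det g_D\neq0$ and $t_D>0$. Put $w_j=t_j\pi_j$ for $j\in A$ and $w_j=0$ otherwise. Then $z_j=\log w_j+f_j(\beta)$. Equation~\ref{eq:score} reads $\sum_jw_j\sigma_j(\beta)=0$, so $\beta$ maximizes $\ell_w$.

We first show that the map is injective. Let $(\beta,w)$ and $(\tilde\beta,\tilde w)$ give the same $z$. Adding the two optimality inequalities yields
\[
0\leq\sum_{j\in A}(w_j-\tilde w_j)\{f_j(\beta)-f_j(\tilde\beta)\}
=-\sum_{j\in A}(w_j-\tilde w_j)(\log w_j-\log\tilde w_j).
\]
Hence $w=\tilde w$ and $f_j(\beta)=f_j(\tilde\beta)$ for $j\in A$. For $k\notin A$, write $\sigma_k(\beta)=\sum_{j\in D}c_j\sigma_j(\beta)$. Give weight $1$ to $k$ and weight $-c_j$ to $j\in D$, and add a large multiple of $w$. The resulting weights are nonnegative and make $\beta$ critical. Optimality of $\beta$ gives $f_k(\beta)\geq f_k(\tilde\beta)$. Both probability vectors sum to one, so they are equal, and $\beta=\tilde\beta$.

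Next we bound the Jacobian. At almost every $\beta$ the gradients $\sigma_j$ are differentiable. There $M=-\sum_jw_j\nabla^2f_j$ is positive semidefinite, since $\beta$ is a maximizer. Differentiating $\sum_jw_j\sigma_j=0$ gives $\sum_{j\in A}w_j\sigma_j\,\mathrm d\log w_j=M\,\mathrm d\beta$. Therefore
\[
\sum_{j\in A}t_jg_j\,\mathrm dz_j=\Bigl(M+\sum_{j\in A}t_ja_ja_j'\Bigr)\mathrm d\beta,
\qquad
\mathrm dz_j=\mathrm d\log t_j+2\sigma_j'\,\mathrm d\beta\quad(j\in E).
\]
The left sides define a linear map of $\mathrm dz$ with absolute determinant $|\det g_D|\prod_{j\in D}t_j$. The right sides define a block triangular map of $(\mathrm d\beta,\mathrm d\log t_E)$ with determinant $\det(M+\sum_At_ja_ja_j')$. So the absolute Jacobian is at least $\Delta$. The change-of-variables formula for injective locally Lipschitz maps \citep[Section~3.3]{evans} bounds the integral by $\int\rho=1$.
\end{proof}

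\subsection{Sparse Solutions of the Likelihood Equations}

Fix $\beta$ with $\det\I(\beta)>0$. Let $F$ be the lexicographically first set of $p$ categories that maximizes $|\det a_F|$, and put
\[
\mu(\beta)=\min_{j\in F}u_j(\beta)\in(0,1).
\]
Cramer's rule and the Cauchy--Binet formula give
\begin{equation}
\label{eq:cramer}
a_j=\sum_{i\in F}c_{ji}a_i\ \text{ with }|c_{ji}|\leq1,
\qquad
\det\I\leq\binom mp(\det a_F)^2 .
\end{equation}

\begin{lemma}
\label{lem:box}
There are sets $D\subseteq A\subseteq[m]$ with $|D|=p$, $|A|\leq3p$, and $\det g_D\neq0$, and a box $\mathcal T\subset(0,\infty)^E$, where $E=A\setminus D$, such that $t_D>0$ on $\mathcal T$ and the following hold.
\begin{enumerate}
\item[(a)] $\int_{\mathcal T}\prod_{j\in E}\mathrm dt_j/t_j\geq(36m)^{-p}$.
\item[(b)] On $\mathcal T$, $\ 0\leq\log(2m)-z_j\leq5\log(4pm)+4\log(1/\mu)$ for all $j\in A$.
\item[(c)] On $\mathcal T$, $\ \Delta\geq(32p)^{-p}\mu^{-1}|\det a_F|$.
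\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ maximize $|\det g_D|$, and let $\|\cdot\|$ be the maximum norm of the coordinates in the basis $(g_i)_{i\in D}$. By Cramer's rule, $\|g_j\|\leq1$ for all $j$. Equation~\ref{eq:cramer} gives $g_j=\sum_{i\in F}c_{ji}(u_j/u_i)g_i$, so
\begin{equation}
\label{eq:small}
\|g_j\|\leq p\,u_j/\mu .
\end{equation}
Choose $k\in F$ with $u_k=\mu$ and put $\theta=1/\|g_k\|\geq1$. We claim that
\begin{equation}
\label{eq:theta}
\theta\leq p/\mu,\qquad \theta\,|\det a_F|\geq|\det g_D|/\mu .
\end{equation}
For the first inequality, consider the linear form that extracts the coefficient of $a_k$ in the basis $(a_i)_{i\in F}$. It has absolute value at most one on every $g_i$ and equals $\mu$ on $g_k$. Hence $\mu\leq p\|g_k\|$. For the second, choose $i\in D$ at which the coordinate of $g_k$ has absolute value $\|g_k\|$, and let $D^*=(D\setminus\{i\})\cup\{k\}$. Then
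\[
|\det a_F|\geq|\det a_{D^*}|\geq|\det g_{D^*}|/\mu=\|g_k\|\,|\det g_D|/\mu .
\]

We now construct the box. Call $j$ \emph{small} if $u_j<\mu/(2pm)$, and let $r$ be the sum of $g_j$ over the small categories. By Equation~\ref{eq:small}, $\|r\|\leq1/2$ and no element of $D$ is small. No element of $F$ is small either. Let $\Lambda$ be the set of categories outside $D$ that are not small. Minimize $\sum_{j\in\Lambda}\lambda_j$ subject to $\lambda\geq0$ and
\[
\sum_{j\in\Lambda}\lambda_jg_j=-\sum_{j\in D}g_j-r .
\]
The vector of ones is feasible because $\sum_jg_j=0$. A basic optimal solution $\lambda$ therefore has at most $p$ nonzero entries and sum at most $m$. Put
\[
E=(F\setminus D)\cup\{j:\lambda_j>0\}\subseteq\Lambda,\qquad A=D\cup E,
\]
so that $|E|\leq2p$. For $j\in E$, let $\tau_j=1/(16p)$ if $j\neq k$ and $\tau_j=\theta/(16p)$ if $j=k$. Define
\[
\mathcal T=\prod_{j\in E}[\lambda_j+\tau_j,\ \lambda_j+2\tau_j].
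\]
On this box, Equation~\ref{eq:score} becomes
\[
\sum_{j\in D}(t_j-1)g_j=r-\sum_{j\in E}(t_j-\lambda_j)g_j .
\]
Since $\tau_j\|g_j\|\leq1/(16p)$, the right side has norm at most $1/2+1/4$. Thus $1/4\leq t_j\leq7/4$ for $j\in D$. In particular, $t_j\geq1/(16p)$ for all $j\in A$. Also $t_k\geq\theta/(16p)$, because $\theta=1$ if $k\in D$.

For (a), the $j$th side of the box has logarithmic length at least $\tau_j/(\lambda_j+2\tau_j)\geq\{2(1+8p\lambda_j)\}^{-1}$. At most $p$ of the $\lambda_j$ are nonzero, so the arithmetic-geometric mean inequality gives $\prod_j(1+8p\lambda_j)\leq(1+8m)^p$. The product of the lengths is at least $4^{-p}(9m)^{-p}$.

For (b), note that $e^{z_j}=t_ju_j^4$. Equation~\ref{eq:theta} gives $\tau_ju_j^4\leq1/16$ for all $j\in E$, so $e^{z_j}\leq2m$ for all $j\in A$. No element of $A$ is small, so
\[
e^{z_j}\geq\frac1{16p}\Bigl(\frac{\mu}{2pm}\Bigr)^4\geq\frac{2m\,\mu^4}{(4pm)^5}.
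\]

For (c), $F\subseteq A$ implies that the numerator of $\Delta$ is at least $(\det a_F)^2\prod_{j\in F}t_j\geq(\det a_F)^2\,\theta\,(16p)^{-p}$. The denominator is at most $2^p|\det g_D|$. The second inequality in Equation~\ref{eq:theta} completes the proof.
\end{proof}

The construction discards categories that are too rare to matter and inflates the weight of the rarest category in $F$. This produces the factor $\mu^{-1}$ in (c). By (b), the vector $z$ moves only by an amount of order $\log(1/\mu)$, so a slowly decaying density $\rho$ loses less than this factor gains.

\subsection{Mass and Tails of the Prior}

\begin{theorem}
\label{thm:mass}
If a categorical model with $m$ categories and $p$ parameters has no spurious critical points, then
\[
\int_\Theta\sqrt{\det\I(\beta)}\,\mathrm d\beta
\ \leq\ \int_{\{\det\I>0\}}\mu(\beta)^{-1/5}\sqrt{\det\I(\beta)}\,\mathrm d\beta
\ \leq\ (16m)^{6p}.
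\]
\end{theorem}

\begin{proof}
The first inequality holds because $\mu<1$. We may assume $p<m$, since otherwise $\det\I$ vanishes identically. For each $A$, use the probability density
\[
\rho(z)=\frac{1}{5^{|A|}\,|A|!}\exp\Bigl\{-\frac15\max_{j\in A}\bigl(\log(2m)-z_j\bigr)\Bigr\}
\quad\text{on }(-\infty,\log(2m)]^A .
\]
On the box of Lemma~\ref{lem:box}, part (b) gives $\rho(z)\geq\mu^{4/5}/(4pm\,5^{3p}|A|!)$. Combine this with parts (a) and (c), and note that $5^3\cdot36\cdot32=144000$. Wherever $\det\I>0$, we obtain
\[
\mu^{-1/5}|\det a_F|\leq4pm\,(144000\,pm)^p\sum_{A,D}|A|!\ \Phi_{A,D},
\]
where the sum runs over all $D\subseteq A\subseteq[m]$ with $|D|=p$ and $|A|\leq3p$. Each $\Phi_{A,D}$ has integral at most one by Lemma~\ref{lem:area}, and
\[
\sum_{A,D}|A|!\leq\binom{3p}{p}\sum_{l=0}^{3p}m^l\leq2\Bigl(\frac{27}{4}\Bigr)^pm^{3p}.
\]
By Equation~\ref{eq:cramer}, the weighted integral is at most
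\[
8pm\binom mp^{1/2}(972000\,pm^4)^p .
\]
Finally, $8pm\leq(8m)^p$ and $\binom mp^{1/2}p^p\leq(epm)^{p/2}\leq(\sqrt e\,m)^p$, while $8\sqrt e\cdot972000<16^6$.
\end{proof}

The spare factor $\mu^{-1/5}$ gives control of the tails.

\begin{theorem}
\label{thm:tails}
For every identifiable log-concave categorical model there is an $\varepsilon>0$ such that
\[
\int_\Theta e^{\varepsilon|\beta|}\sqrt{\det\I(\beta)}\,\mathrm d\beta<\infty .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:smooth}, $\I$ is positive definite everywhere. By Theorem~\ref{thm:mass}, it suffices to find $C,c>0$ with $\mu(\beta)\leq Ce^{-c|\beta|}$. We may assume that $\Theta$ is unbounded.

Fix $\beta$ and a nonzero $d\in R$, and put $\eta=\sum_j|g_j'd|>0$. Equation~\ref{eq:cramer} gives $|a_j'd|\leq\sum_{i\in F}|a_i'd|\leq\eta/\mu$ for every $j$. The numbers $g_j'd$ sum to zero and are nonnegative for $j\in J(d)$. Hence $\eta\leq2\sum_{j\notin J(d)}u_j|a_j'd|$, and therefore
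\begin{equation}
\label{eq:mu}
\mu(\beta)\leq2\sum_{j\notin J(d)}u_j(\beta).
\end{equation}

Choose a sequence with $|\beta_\nu|\to\infty$ along which $|\beta|^{-1}\log\mu(\beta)$ tends to its upper limit at infinity. Fix $\beta_0\in\Theta$ and write $\beta_\nu=\beta_0+r_\nu d_\nu$ with $r_\nu>0$ and $|d_\nu|=1$. Along a subsequence, $d_\nu\to d$, and $d\in R$ by convexity of $\Theta$. Choose $t>0$ such that $f_j(\beta_0+td)<f_j(\beta_0)-1$ for all $j\notin J(d)$. For large $\nu$ the same holds with $d_\nu$ in place of $d$, and concavity gives
\[
f_j(\beta_\nu)\leq f_j(\beta_0)-r_\nu/t,\qquad j\notin J(d).
\]
By Equation~\ref{eq:mu}, the upper limit is at most $-1/(2t)$. Since $\mu<1$ everywhere, the required bound follows.
\end{proof}

\subsection{Model Consequences}

Return to a regression with $n$ log-concave models. Let $\I_i$ be the information of model $i$, and put $\I_+=\sum_in_i\I_i$ and $n_+=\sum_in_i$.

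\begin{corollary}
\label{cor:regression}
Suppose that $\I_+$ is nonsingular at some point. Then the Jeffreys prior is proper, with
\[
\int_\Theta\sqrt{\det\I_+}\,\mathrm d\beta\leq n_+^{p/2}(16nm)^{6p}.
\]
If all $n_i=1$ and $n\geq p$, the integral is also at most $\binom np(16m^p)^{6p}$. For all data, separated or not, the posterior has a finite moment generating function near the origin, and its mean is a point of $\Theta$.
\end{corollary}

\begin{proof}
The functions $n_i\pi_{ij}/n_+$ form a single log-concave model with $nm$ categories and information $\I_+/n_+$. This pooled model is identifiable by Proposition~\ref{prop:smooth}. Theorems~\ref{thm:mass} and~\ref{thm:tails} give the first bound and exponential tails for the prior. The posterior inherits these tails because $0<L\leq1$. Its mean lies in $\Theta$ because $\Theta$ is open and convex.

For the second bound, each term in the Cauchy--Binet expansion of $\det\I_+$ is nonnegative and involves at most $p$ observations. Hence
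\[
\sqrt{\det\I_+}\leq\sum_{T\subseteq[n],\,|T|=p}\Bigl(\det\sum_{i\in T}\I_i\Bigr)^{1/2}.
\]
The matrix $\sum_{i\in T}\I_i$ is the information of the joint outcome of the observations in $T$, which is a log-concave model with $m^p$ categories. By Proposition~\ref{prop:smooth}, either its determinant vanishes identically or Theorem~\ref{thm:mass} applies.
\end{proof}

\noindent\textbf{Latent polyhedral models.}
The corollary applies to every identifiable latent polyhedral regression with positive probabilities and fixed log-concave latent densities. This includes multinomial and multivariate probit with known covariance, random-utility rankings, and cumulative-link and multivariate ordinal models with unknown cutpoints. The mass bounds involve neither the design nor the error law. For the ordinal models they also cover the boundary where two cutpoints meet and the information is unbounded. The posterior mean has strictly ordered cutpoints even if some categories are unobserved.

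\medskip\noindent\textbf{Sharpness.}
\citet[Section~4]{dowty} observes that one-parameter logistic regression with $k$ observations has Jeffreys mass arbitrarily close to $k$ times $3.14\ldots$ when the covariates are on widely separated scales. Taking $p$ such blocks with separate coefficients and $n=kp$ gives mass greater than $(3n/p)^p$. For fixed $m$ and $p$, the order $n^p$ in Corollary~\ref{cor:regression} therefore cannot be improved. The corresponding pooled model has $2n$ categories and mass greater than $(3\sqrt n/p)^p$. So the exponent of $m$ in Theorem~\ref{thm:mass} must be at least $p/2$.

\medskip\noindent\textbf{The posterior mode.}
\citet{kf} prove that the Jeffreys posterior mode is finite in binomial regression with the standard links. Unlike finiteness of the mean, this does not extend to the whole class. Define
\[
\psi(x)=x^2+\sum_{\nu\geq1}\kappa_\nu\max(x-\nu,0),\qquad\kappa_\nu=\nu e^{\psi(\nu)} .
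\]
The recursion is well defined because $\psi(\nu)$ involves only $\kappa_1,\ldots,\kappa_{\nu-1}$. Let $\phi=ce^{-\psi}$ be the resulting positive, strictly log-concave density, with distribution function $G$. Then $1-G(\nu)\leq\phi(\nu)/\kappa_\nu$. In the binary model $\pi_1(\beta)=G(\beta)$,
\[
\I(\nu)=\frac{\phi(\nu)^2}{G(\nu)\{1-G(\nu)\}}\geq\phi(\nu)\kappa_\nu=c\nu .
\]
After one observation in category 1, the posterior density is continuous and unbounded. It has no mode, although all its moments are finite.

\section{Conclusion}

Structure vectors belong to every categorical model with a concave log-likelihood. Log-concavity and normalization force linear predictors, polyhedral conditions for recession, and an overlap criterion with at most $m-1$ vectors per observed category. They do not force latent polyhedra. For full-dimensional cones, the gap between the two families is the gap between weighted and exact tilings. Throughout the identifiable log-concave class, the Jeffreys prior is proper and its posterior mean is finite under any pattern of separation.

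Three problems remain. Theorem~\ref{thm:structure} describes the structure vectors through limits of the probabilities, but it is not an algorithm for finding them from function evaluations. Theorem~\ref{thm:classification} does not classify systems that contain lower-dimensional cones. Finally, the best exponent of $m$ in Theorem~\ref{thm:mass} lies between $p/2$ and $6p$, and we have not determined it.

\begin{thebibliography}{99}

\bibitem[Albert and Anderson(1984)]{albert}
Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

\bibitem[Alexandr and Heaton(2021)]{alexandr}
Alexandr, Y. and Heaton, A. (2021). Logarithmic Voronoi cells. \emph{Algebraic Statistics} 12, 75--95.

\bibitem[B\"urgisser et~al.(2019)]{burgisser}
B\"urgisser, P., Erg\"ur, A.~A., and Tonelli-Cueto, J. (2019). On the number of real zeros of random fewnomials. \emph{SIAM Journal on Applied Algebra and Geometry} 3, 721--732.

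\bibitem[Chen et~al.(2008)]{chen}
Chen, M.-H., Ibrahim, J.~G., and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. \emph{Journal of the American Statistical Association} 103, 1659--1664.

\bibitem[Dowty(2014)]{dowty}
Dowty, J.~G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

\bibitem[D\"umbgen et~al.(2017)]{duembgen}
D\"umbgen, L., Kolesnyk, P., and Wilke, R.~A. (2017). Bi-log-concave distribution functions. \emph{Journal of Statistical Planning and Inference} 184, 1--17.

\bibitem[Evans and Gariepy(1992)]{evans}
Evans, L.~C. and Gariepy, R.~F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Geyer(2009)]{geyer}
Geyer, C.~J. (2009). Likelihood inference in exponential families and directions of recession. \emph{Electronic Journal of Statistics} 3, 259--289.

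\bibitem[Ibrahim and Laud(1991)]{ibrahim}
Ibrahim, J.~G. and Laud, P.~W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{Journal of the American Statistical Association} 86, 981--986.

\bibitem[Kaufmann(1988)]{kaufmann}
Kaufmann, H. (1988). On existence and uniqueness of maximum likelihood estimates in quantal and ordinal response models. \emph{Metrika} 35, 291--313.

\bibitem[Kosmidis(2026)]{kosmidis}
Kosmidis, I. (2026). Classifying maximum likelihood estimates of linear combinations in binomial and Poisson regression. arXiv:2612.17104.

\bibitem[Kosmidis and Firth(2021)]{kf}
Kosmidis, I. and Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. \emph{Biometrika} 108, 71--82.

\bibitem[Le\'on and Ziegler(2018)]{leon}
Le\'on, E. and Ziegler, G.~M. (2018). Spaces of convex $n$-partitions. In \emph{New Trends in Intuitive Geometry}. Springer.

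\bibitem[Minty(1962)]{minty}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29, 341--346.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sablica et~al.(2026a)]{shr}
Sablica, L., Hornik, K., and Rusch, T. (2026a). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

\bibitem[Sablica et~al.(2026b)]{shr2}
Sablica, L., Hornik, K., and Rusch, T. (2026b). Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425.

\bibitem[Silvapulle(1981)]{silvapulle}
Silvapulle, M.~J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{Journal of the Royal Statistical Society, Series B} 43, 310--313.

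\end{thebibliography}

\end{document}
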